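# Aurora Revisited: Local Linear Convergence by Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem for the Aurora optimizer of Dewulf, Pai, Yang, Zhang and Keigwin. The theorem states that alternating row normalization and orthogonalization converges linearly near every regular matrix with orthonormal columns and equal row norms. The original proof reduces this to a general theorem about alternating projections on manifolds. We instead track the sum of the reciprocal leverage scores. One application of Cauchy–Schwarz shows that each iteration lowers this sum by at least an explicit quadratic form, and the regularity hypothesis says that this form has a spectral gap. Summing a geometric series finishes the proof. The argument takes no derivatives and cites no convergence theorem.

## 1 Introduction

Aurora [1] is a variant of Muon for tall weight matrices. It seeks an update with orthonormal columns and equal row norms by repeatedly normalizing the rows and taking the polar factor. The main theorem of [1], Theorem 4.1 there, guarantees local linear convergence of the undamped iteration.

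The proof in [1] computes the normal spaces of the two constraint manifolds and argues that the manifolds intersect cleanly. It then appeals to the convergence theorem for alternating projections between such manifolds. All of the analysis of the iterates is inside that theorem. We show that a direct analysis takes only a few lines once the error is measured by reciprocal leverage scores.

**Contributions.**

1. **A descent inequality without error terms.** We show that the *leverage imbalance* $\sum_i(\ell_i-r)^2/\ell_i$ drops at each iteration by at least an explicit sum of squares. The inequality holds at any distance from a solution.
2. **An elementary proof of the full theorem.** We deduce the theorem of [1] under its original hypotheses, with an explicit rate. The proof needs no tangent spaces, Taylor expansions or prior knowledge of the limit.

**Organization.** Section 2 sets up the iteration and reviews earlier analyses. Section 3 states the descent inequality, and Section 4 states the convergence theorem. Section 5 discusses the rate and the scope of the argument. Appendix A contains complete proofs.

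## 2 Preliminaries and Related Work

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The rows of $U,V,Z\in\mathbb R^{m\times n}$, viewed as column vectors, are $u_i,v_i,z_i$. Throughout, $m>n\ge1$, $r=n/m$, and

$$
\mathcal S=\{U:U^\top U=I_n\},\qquad
\mathcal O_r=\{U:\|u_i\|^2=r\text{ for all }i\},\qquad
\mathcal M=\mathcal S\cap\mathcal O_r .
$$

The symbol $\Pi$ denotes nearest-point projection and $\odot$ the entrywise product. A matrix is *admissible* if it has rank $n$ and no zero row. The admissible matrices form an open set containing $\mathcal M$.

### 2.1 The Aurora Iteration

The iteration under study is

$$
U_{k+1/2}=\Pi_{\mathcal O_r}(U_k),\qquad U_{k+1}=\Pi_{\mathcal S}(U_{k+1/2}). \tag{1}
$$

The formulas for the two projections are classical; see, for example, Tropp, Dhillon, Heath and Strohmer [2], who used alternating projections to construct tight frames. We verify them in Appendix A for completeness.

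**Proposition 2.1.** Let $U$ be admissible. Then $\Pi_{\mathcal O_r}(U)$ is unique and has rows $\sqrt r\,u_i/\|u_i\|$, and $\Pi_{\mathcal S}(U)$ is unique and equals $U(U^\top U)^{-1/2}$. Both projections are admissible and depend continuously on $U$. In particular, (1) is well-defined for every admissible $U_0$.

### 2.2 Alternating Projections on Manifolds

Lewis and Malick [3] proved local linear convergence for transversal manifolds. The sets $\mathcal S$ and $\mathcal O_r$ lie on a common sphere, so they are not transversal in $\mathbb R^{m\times n}$. The clean intersections used in [1] are covered by Andersson and Carlsson [4] and by Drusvyatskiy, Ioffe and Lewis [5]. These results rest on differential geometry or variational analysis.

We borrow one standard device from this literature: geometrically shrinking steps cannot carry the iterates out of the neighborhood in which they shrink. See Lewis, Luke and Malick [6].

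### 2.3 Scaling Algorithms

Up to scale and a right orthogonal factor, (1) is Tyler's iteration [7], a special case of operator Sinkhorn scaling. Kwok, Lau and Ramachandran [8] showed that a spectral gap gives linear convergence of an associated gradient flow. Franks and Moitra [9] treated the iteration itself, using geodesic strong convexity of a log-determinant potential. Holmes [10, §2] gives a concise account that uses coercivity of such a potential for convergence and a linearization at the limit for local contraction. To recover the theorem of [1] along these lines, one must also check that every nearby initialization can be balanced, and control the orthogonal factor.

These are the closest earlier analyses, and the role of the spectral gap is already present in them. Our simplification comes from the choice of potential. The leverage imbalance vanishes on $\mathcal M$, bounds the step length, and contracts directly. There is therefore no minimizer to locate and no second-order remainder to control.

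The individual ingredients also have precedents. Marginal errors are a familiar measure of progress in matrix scaling [11]. The sum $\sum_{i,j}\langle v_i,v_j\rangle^2$ in our proof is the frame potential of Benedetto and Fickus [12], which Casazza, Fickus and Mixon [13] used to prove linear convergence of a gradient method. Padmanabhan [14] sums a Cauchy–Schwarz inequality over blocks of rows to analyze an iteration for Lewis weights. Comparing quadratic forms edge by edge is standard for Markov chains [15]. We do not know of an earlier statement of Proposition 3.1(a) below.

## 3 Leverage Imbalance

Let $U\in\mathcal S$. Its leverage scores are $\ell_i=\|u_i\|^2$. From $\sum_j u_ju_j^\top=I_n$ we get

$$
\sum_i\ell_i=n,\qquad \sum_j\langle u_i,u_j\rangle^2=\ell_i .
$$

The term $j=i$ in the second sum shows that $\ell_i\le1$. Expanding the square and using the second identity gives, for every $x\in\mathbb R^m$,

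$$
\mathcal E_U(x):=\frac12\sum_{i,j}\langle u_i,u_j\rangle^2(x_i-x_j)^2
=\sum_i\ell_ix_i^2-\sum_{i,j}\langle u_i,u_j\rangle^2x_ix_j . \tag{2}
$$

**Definition 3.1 (Leverage imbalance).** For admissible $U\in\mathcal S$, set $w_i=r/\ell_i$ and

$$
\Phi(U):=\sum_i\frac{(\ell_i-r)^2}{\ell_i}
=\sum_i\ell_i(w_i-1)^2
=\sum_i\frac{r^2}{\ell_i}-n . \tag{3}
$$

The last equality uses $\sum_i\ell_i=mr=n$. Thus $\Phi$ is both a weighted variance of $w$ and, up to constants, the sum of the reciprocal leverage scores. It vanishes exactly on $\mathcal M$.

**Proposition 3.1.** Let $U\in\mathcal S$ be admissible, and put $V=\Pi_{\mathcal O_r}(U)$ and $U^+=\Pi_{\mathcal S}(V)$. Then

- **(a)** $\Phi(U^+)\le\Phi(U)-\mathcal E_U(w)$;
- **(b)** $\|U^+-V\|\le\|V-U\|\le\sqrt{\Phi(U)}$.

Part (a) says that any two non-orthogonal rows with different leverage force progress. Part (b) says that a nearly balanced iterate barely moves.

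## 4 Local Linear Convergence

**Theorem 4.1 (Theorem 4.1 of [1], with an explicit rate).** Let $U_\star\in\mathcal M$, $P_\star=U_\star U_\star^\top$ and $L=rI_m-P_\star\odot P_\star$. Assume that $U_\star$ is regular, that is, $\ker L=\operatorname{span}\{\mathbf 1\}$. Then for every $U_0\in\mathbb R^{m\times n}$ sufficiently close to $U_\star$, the sequence (1) is well-defined and converges linearly to a point $U_\infty\in\mathcal M$.

More precisely, let $\lambda$ be the smallest nonzero eigenvalue of $L$. Then $q=\sqrt{1-\lambda/2}$ lies in $(0,1)$, and for all integers $k\ge1$,

$$
\max\big\{\|U_k-U_\infty\|,\ \|U_{k+1/2}-U_\infty\|\big\}
\le\frac{2\sqrt{\Phi(U_1)}}{1-q}\,q^{k-1}. \tag{4}
$$

The link with Section 3 is that $L$ is the matrix of the form $\mathcal E_{U_\star}$. Regularity therefore makes the decrease in Proposition 3.1(a) at least a fixed fraction of $\Phi$ near $U_\star$.

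Estimate (4) is linear convergence in the sense customary for alternating projections (R-linear convergence). The stricter, step-by-step meanings of the term also hold. The following supplement records them and is not used in the proof of Theorem 4.1.

**Proposition 4.2.** Under the hypotheses of Theorem 4.1, there is $\rho<1$ such that, for every $U_0$ sufficiently close to $U_\star$ and every integer $k\ge0$,

$$
\|U_{k+1}-U_\infty\|\le\rho\,\|U_k-U_\infty\|,\qquad
\operatorname{dist}(U_{k+1},\mathcal M)\le\rho\operatorname{dist}(U_k,\mathcal M).
$$

## 5 Discussion and Future Work

The theorem in [1] specifies no rate, and we chose the constants in (4) for brevity. For any $\theta\in(0,1)$, shrinking the neighborhood lets us replace the factor $1/2$ in the proof by $\theta$, and the bound $\ell_i\le1$ by $\ell_i\le r/\theta$. This gives (4) with $q=\sqrt{1-\theta^2\lambda/r}$. The linearized iteration contracts by $1-\lambda/r$ [10, §2.2], so the elementary argument loses about a factor of two in the asymptotic iteration count.

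Like the original theorem, ours concerns exact polar factors and no damping. The practical Aurora algorithm uses Newton–Schulz approximations and damped row scalings. It would be interesting to find a version of Proposition 3.1(a) for that algorithm.

## A Proofs from the Main Text

*Proof of Proposition 2.1.* Write $u_i=t_iv_i$ with $t_i=\|u_i\|/\sqrt r>0$, so that $V\in\mathcal O_r$. Write $U=QH$ with $H=(U^\top U)^{1/2}\succ0$, so that $Q\in\mathcal S$. Expanding the squares gives

$$
\|U-Z\|^2=\|U-V\|^2+\sum_it_i\|v_i-z_i\|^2\qquad(Z\in\mathcal O_r), \tag{5}
$$

$$
\|U-Z\|^2=\|U-Q\|^2+\|(Q-Z)H^{1/2}\|^2\qquad(Z\in\mathcal S). \tag{6}
$$

Hence $V$ and $Q$ are the unique nearest points, and their formulas are continuous in $U$. They are admissible because $V$ is a positive diagonal matrix times $U$, and $Q$ is $U$ times an invertible matrix. ∎

*Proof of Proposition 3.1.* (a) Let $H=(V^\top V)^{1/2}$. The rows of $U^+$ are $H^{-1}v_i$, so its leverage scores are $\ell_i^+=\|H^{-1}v_i\|^2>0$. By Cauchy–Schwarz,

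$$
r^2=\langle H^{-1}v_i,Hv_i\rangle^2
\le\ell_i^+\,\|Hv_i\|^2
=\ell_i^+\sum_j\langle v_i,v_j\rangle^2 . \tag{7}
$$

Divide by $\ell_i^+$ and sum over $i$. Since $v_i=\sqrt{w_i}\,u_i$, identity (2) gives

$$
\sum_i\frac{r^2}{\ell_i^+}
\le\sum_{i,j}\langle u_i,u_j\rangle^2w_iw_j
=\sum_i\frac{r^2}{\ell_i}-\mathcal E_U(w).
$$

Subtracting $n$ proves (a).

(b) The first inequality holds because $U\in\mathcal S$ and $U^+$ is the point of $\mathcal S$ nearest to $V$. For the second,

$$
\|V-U\|^2=\sum_i\ell_i(\sqrt{w_i}-1)^2\le\sum_i\ell_i(w_i-1)^2=\Phi(U). \qquad\blacksquare
$$

### A.1 Proof of Theorem 4.1

**The imbalance contracts near $U_\star$.** By (2), $x^\top Lx=\mathcal E_{U_\star}(x)\ge0$. Regularity then gives

$$
\mathcal E_{U_\star}(x)\ge\lambda\sum_i(x_i-\bar x)^2,\qquad \bar x=\frac1m\sum_ix_i .
$$

Also $0<\lambda\le\operatorname{Tr}(L)/(m-1)=r(m-n)/(m-1)\le r$, so $q\in(0,1)$.

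Choose $\delta>0$ such that $\|U-U_\star\|<\delta$ implies $\langle u_i,u_j\rangle^2\ge\frac12(P_\star)_{ij}^2$ for all $i,j$. This is automatic for the zero entries of $P_\star$ and follows from continuity for the others. For admissible $U\in\mathcal S$ in this ball,

$$
\mathcal E_U(w)\ \ge\ \frac12\,\mathcal E_{U_\star}(w)
\ \ge\ \frac\lambda2\sum_i\ell_i(w_i-\bar w)^2
\ =\ \frac\lambda2\Big(\Phi(U)+n(1-\bar w)^2\Big)
\ \ge\ \frac\lambda2\,\Phi(U).
$$

The second inequality uses $\ell_i\le1$, and the equality uses $\sum_i\ell_i(w_i-1)=mr-n=0$. Proposition 3.1(a) now yields

$$
\sqrt{\Phi(U^+)}\le q\sqrt{\Phi(U)}. \tag{8}
$$

**The iterates stay near $U_\star$.** Put $C=2/(1-q)$. For admissible $U\in\mathcal S$, define

$$
h(U)=\|U-U_\star\|+C\sqrt{\Phi(U)}.
$$

If $h(U)<\delta$, then Proposition 3.1(b) and (8) give

$$
h(U^+)\le\|U-U_\star\|+(2+Cq)\sqrt{\Phi(U)}=h(U).
$$

By Proposition 2.1, every $U_0$ near $U_\star$ generates a well-defined sequence of admissible matrices. The map $U_0\mapsto h(U_1)$ is continuous and vanishes at $U_\star$. So for $U_0$ sufficiently close to $U_\star$ we have $h(U_1)<\delta$, and by induction $h(U_k)\le h(U_1)<\delta$ for all $k\ge1$.

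**The steps are summable.** Inequality (8) therefore applies to every $U_k$ with $k\ge1$. By Proposition 3.1(b), each of the two half-steps from $U_k$ to $U_{k+1}$ has length at most

$$
\sqrt{\Phi(U_k)}\le q^{k-1}\sqrt{\Phi(U_1)}.
$$

Summing the geometric series shows that $U_1,U_{3/2},U_2,\dots$ converges to a matrix $U_\infty$ satisfying (4). This sequence alternates between the closed sets $\mathcal S$ and $\mathcal O_r$, so $U_\infty\in\mathcal M$. ∎

### A.2 Proof of Proposition 4.2

Let $K=2+3C$, and fix $\tau\in(0,1)$ so close to $1$ that

$$
\rho:=\tau^{-1}\sqrt{1-\tau K^{-2}}<1.
$$

For $U$ near $U_\star$, not necessarily in $\mathcal S$, put $V=\Pi_{\mathcal O_r}(U)$, $U^+=\Pi_{\mathcal S}(V)$ and $H=(V^\top V)^{1/2}$. By continuity, $U_\star$ has a neighborhood $\mathcal N$ on which Theorem 4.1 applies, $\|u_i\|\ge\tau\sqrt r$ for all $i$, and $\tau I\preceq H\preceq2I$.

Take $U\in\mathcal N$, and let $U_\infty$ be the limit of the iteration started at $U$. Set $a=\|U-V\|$ and $b=\|V-U^+\|=\|H-I\|$. Inequality (7) did not use $U\in\mathcal S$. Together with $\operatorname{Tr}H^2=n$, it gives

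$$
\Phi(U^+)\le\|H^2\|^2-n=\|H^2-I\|^2\le9b^2 .
$$

Hence, by (4) with $k=1$,

$$
\|U-U_\infty\|\le a+b+3Cb\le K\sqrt{a^2+b^2}.
$$

Now let $Z\in\mathcal M$ satisfy $\|U-Z\|\le\|U-U_\infty\|$. Applying (5) to $U$ and then (6) to $V$ gives

$$
\begin{aligned}
\|U-Z\|^2&\ge a^2+\tau\|V-Z\|^2\\
&\ge\tau(a^2+b^2)+\tau^2\|U^+-Z\|^2\\
&\ge\tau K^{-2}\|U-Z\|^2+\tau^2\|U^+-Z\|^2 .
\end{aligned}
$$

Thus $\|U^+-Z\|\le\rho\|U-Z\|$. Taking $Z=U_\infty$, and then taking $Z$ to be a point of $\mathcal M$ nearest to $U$, proves both inequalities for one step from $U$.

Finally, $\|U_k-U_\star\|\le h(U_1)$ for all $k\ge1$, and $h(U_1)\to0$ as $U_0\to U_\star$. So if $U_0$ is sufficiently close to $U_\star$, every $U_k$ lies in $\mathcal N$. The iteration started at any $U_k$ has the same limit $U_\infty$, so both inequalities hold at every step. ∎
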